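# Sharp smoothed iteration bounds for a finite algorithm for almost linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semi-iterative algorithm of Xu and Zeng solves an almost linear complementarity problem by at most $n$ reduced systems, and all $n$ may be needed. We ask how many are needed when the obstacle carries independent random errors. The matrix may be any nonsingular $M$-matrix with nonnegative row sums, and the diagonal term any continuous nondecreasing mapping. If the components of the obstacle are independent with densities at most $1/\sigma$, and the solution lies within $D$ of the obstacle, the expected number of reduced systems is $O(\sqrt{nD/\sigma}+\ln n)$. This is sharp for $2\sigma\le D\le n\sigma$. If an arbitrary obstacle is perturbed by i.i.d. noise with a log-concave density of median zero, we determine the worst expected number up to absolute constants, for every such density. For Laplace noise of scale $\sigma$ it is $D/\sigma+\ln n$, where now $D\le n\sigma$ bounds the distance between the unperturbed solution and obstacle. The log-concave bound fails for general $M$-functions.

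**MSC:** 90C33; 65K15; 68Q25

**Keywords:** almost linear complementarity problem; active set method; $M$-matrix; smoothed analysis

## 1 Introduction

Given a matrix $A\in\mathbb R^{n\times n}$, an obstacle $\phi\in\mathbb R^n$ and a diagonal mapping $\Psi(y)=(\Psi_i(y_i))$, put $F(y)=Ay+\Psi(y)$. The almost linear complementarity problem asks for a vector $y$ with

$$y\ge\phi,\qquad F(y)\ge0,\qquad (y-\phi)^TF(y)=0. \tag{1.1}$$

It covers discretized obstacle problems with nonlinear sources, as well as the optimal stopping of Markov chains. We write $e=(1,\dots,1)^T$, take $n\ge2$, and assume the following unless stated otherwise.

**(A)** $A$ is a nonsingular $M$-matrix with $Ae\ge0$, and every $\Psi_i:\mathbb R\to\mathbb R$ is continuous and nondecreasing.

Xu and Zeng [1] solve (1.1) by releasing indices from the obstacle and solving one reduced system of equations after each release. Their algorithm belongs to a family that goes back to Chandrasekaran [2] and Tamir [3]. Its linear versions are known as Newton's method for piecewise linear systems [4], the primal-dual active set method [5] and Howard's policy iteration [6]. Related algorithms for optimal stopping appear in [7, 8]. Xu and Zeng point out that their bound of $n$ steps is far above the counts in their experiments.

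Slow runs do occur. The free boundary may advance by only one layer of nodes per step [9, 10], so that the count doubles with each mesh refinement. Bounds in terms of a discount factor [11] also deteriorate under refinement. Smoothed analysis [12, 13] asks whether slow runs survive a random perturbation of the data. For Howard's method on general Markov decision processes they do: Christ and Yannakakis [14] obtain superpolynomial counts that persist under inverse polynomial perturbations. Loff and Skomra [15] prove polynomial smoothed bounds for a modified policy iteration on deterministic games. For (1.1), a polynomial bound is already known, and the question is whether noise makes the count sublinear.

In this paper we answer this question for random obstacles, with no change to the algorithm. Let $T$ be the number of reduced systems. We prove three results.

1. If the $\phi_i$ are independent with arbitrary densities bounded by $1/\sigma$, and the solution is within $D$ of $\phi$ in the maximum norm, then $\mathbb ET=O(\sqrt{nD/\sigma}+\ln n)$. The order is attained when $2\sigma\le D\le n\sigma$.

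2. Let an arbitrary obstacle, within $D$ of its solution, be perturbed by i.i.d. log-concave noise of median zero. We find the order of the largest possible $\mathbb ET$ in terms of the quantiles of the noise. For noise of scale $\sigma$ and $x=D/\sigma\in(0,n]$, it is $x+\ln n$ for Laplace noise, $x\sqrt{\ln(2+n/x)}+\ln n$ for Gaussian noise, and $\sqrt{nx}+\ln n$ for uniform noise.

3. The second result depends on the almost linear form. For a general $M$-function, $\mathbb ET$ can be of order at least $\sqrt n$ even when $D=0$.

The constants are absolute. In particular they do not depend on the condition number or sparsity of $A$, or on the size or smoothness of $\Psi$.

The closest earlier result that we know concerns left-to-right maxima of a perturbed sequence in $[0,1]$. Damerow et al. [16] show that their worst expected number is $\Theta(\sqrt{n/\sigma}+\ln n)$ for uniform noise with $\sigma>1/n$, and $O(\sigma^{-1}\ln^{3/2}n+\ln n)$ for Gaussian noise. These maxima govern the algorithm for one bidiagonal matrix, and our lower bounds are of the same type. Our upper bounds show that no matrix and no nonlinearity satisfying (A) is worse by more than a constant factor. Their proof counts certificates of delay, in the spirit of the delay sequences of randomized routing [17].

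Section 2 recalls the algorithm and relates it to the number of distinct indices visited by a random walk. Section 3 proves the upper bounds. Section 4 treats other $M$-matrices, upper obstacles and mixed problems. Section 5 gives the lower bounds, and Section 6 describes the limits of the results.

## 2 Some preliminaries

Let $N=\{1,\dots,n\}$. We begin with the standard comparison principle.

**Lemma 2.1** *Let $S\subset N$. If $F_i(x)\le F_i(y)$ for $i\in S$ and $x_i\le y_i$ for $i\notin S$, then $x\le y$.*

*Proof* On $Z=\{i:x_i>y_i\}\subset S$ we have
$$A_{ZZ}(x-y)_Z\le(A(x-y))_Z\le\Psi_Z(y)-\Psi_Z(x)\le0.$$
Since $A_{ZZ}^{-1}\ge0$, the set $Z$ is empty. □

For every $K\subset N$, the reduced system

$$y_i=\phi_i\quad(i\in K),\qquad F_i(y)=0\quad(i\notin K) \tag{2.1}$$

has a unique solution, which depends continuously on $\phi_K$ [18, Section 13.5].

**Algorithm 2.1** Set $K_0=N$ and $k=0$.

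Step 1: Compute the solution $y^k$ of (2.1) with $K=K_k$.

Step 2: If $F(y^k)\ge0$, set $T=k$ and stop.

Step 3: Set $K_{k+1}=\{i\in K_k:F_i(y^k)>0\}$, increase $k$ by one, and return to Step 1.

**Remark 2.1** This is Algorithm 3.1 of [1], with $K_k$ the set of zero diagonal entries of $P^k$. Our $y^k$ is called $y^{k+1}$ there. In the analysis we continue the recursion beyond $k=T$.

The next lemma is known [1, 3].

**Lemma 2.2** *Problem (1.1) has a unique solution $y^*$, which is the least element of $\{x:x\ge\phi,\ F(x)\ge0\}$. Moreover, $\phi=y^0\le y^1\le\dots\le y^*$, $y^T=y^*$, and $T\le n$.*

*Proof* Lemma 2.1 with $S=N\setminus K_{k+1}$ gives $y^k\le y^{k+1}$. Each step before termination removes an index, so $T\le n$, and $y^T$ solves (1.1). Suppose that $x\ge\phi$ and $F(x)\ge0$. Lemma 2.1 with $S=\{i:y_i>\phi_i\}$ gives $y\le x$ for every solution $y$. With $S=N\setminus K_k$ it gives $y^k\le x$. □

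The same proof applies to the *mixed problem*. There $N=N_1\cup N_2$, complementarity is imposed on $N_1$, and $F_i(y)=0$ is imposed on $N_2$. The algorithm then starts from $K_0=N_1$, and $T\le|N_1|$.

By (A), $F(x+ce)\ge F(x)$ for $c\ge0$. Hence, if $\bar y$ is the solution for an obstacle $\bar\phi$,

$$\phi\le\bar\phi+ce,\quad c\ge0\quad\Longrightarrow\quad y^*\le\bar y+ce. \tag{2.2}$$

Define the gaps, the noncontact set and the errors by

$$g=y^*-\phi,\qquad V=\{i:g_i>0\},\qquad z^k=y^*-y^k.$$

Then $0\le z^{k+1}\le z^k\le g$, and $z^k=g$ on $K_k$. For $i\in V$, let $\kappa_i=\max\{k:i\in K_k\}$. If $K_k\cap V=\emptyset$, then $y^k=y^*$ by Lemma 2.1. Therefore $T=0$ if $V$ is empty, and otherwise

$$T\le1+\max_{i\in V}\kappa_i. \tag{2.3}$$

The Jacobi matrix $Q=I-\operatorname{diag}(A)^{-1}A$ is nonnegative, with row sums at most one and spectral radius less than one. It defines a random walk $(X_t)$ on $N$ that is eventually absorbed in an extra state $\partial$. Vectors are extended by zero at $\partial$. We write $\mathbf P_i$ and $\mathbf E_i$ for the walk started at $i$. The walk depends on neither $\phi$ nor $\Psi$.

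**Lemma 2.3** *If $i\notin K_k$ or $i\in K_{k+1}$, then $z_i^k\le(Qz^k)_i$.*

*Proof* For $i\notin V$ the left side is zero. For $i\in V$ we have $F_i(y^k)\ge0=F_i(y^*)$. Hence $(Az^k)_i\le\Psi_i(y_i^k)-\Psi_i(y_i^*)\le0$. □

The following lemma shows that $r$ iterations do at least as well as any stopping rule that passes through at most $r$ distinct active indices, however long the walk takes.

**Lemma 2.4** *Let $q,r\ge0$. Let $\tau$ be a finite stopping time such that $X_0,\dots,X_{\tau-1}$ include at most $r$ distinct indices of $K_q$. Then*
$$z_i^{q+r}\le\mathbf E_i\,z^q(X_\tau)\le\mathbf E_i\,g(X_\tau).$$

*Proof* Only the first inequality needs proof. We use induction on $r$. By Lemma 2.3, $z^k(X_t)$ is a submartingale until the walk enters $K_k$. This settles the case $r=0$.

Let $r\ge1$, and suppose first that $i\in K_{q+r}$. Let $0=\eta_0<\eta_1<\cdots$ be the times of the visits to $i$, with $\eta_a=\infty$ once there are no more. Put $Y_a=z^q(X_{\eta_a\wedge\tau})$.

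On $\{\eta_a<\tau\}$, the part of the walk strictly between $\eta_a$ and $\eta_{a+1}\wedge\tau$ avoids $i$. It therefore contains at most $r-1$ distinct indices of $K_q$. Apply the induction hypothesis at time $\eta_a+1$, and then Lemma 2.3. On this event we get
$$\mathbf E_i[Y_{a+1}\mid X_0,\dots,X_{\eta_a}]\ge(Qz^{q+r-1})_i\ge z_i^{q+r-1}=g_i=Y_a.$$
Off this event, $Y_{a+1}=Y_a$. Thus $(Y_a)$ is a bounded submartingale with limit $z^q(X_\tau)$, and $\mathbf E_i z^q(X_\tau)\ge g_i=z_i^{q+r}$.

For general $i$, let $\eta$ be the entrance time of $K_{q+r}$. Then $z_i^{q+r}\le\mathbf E_i z^{q+r}(X_{\eta\wedge\tau})$. On $\{\tau\le\eta\}$ use $z^{q+r}\le z^q$. On $\{\eta<\tau\}$ apply the case just proved to the walk after time $\eta$. □

## 3 Iteration bounds for random obstacles

Fix thresholds $0=t_0<t_1<\dots<t_H$ whose widths $w_l=t_l-t_{l-1}$ satisfy

$$w_{l+1}\le3w_l. \tag{3.1}$$

The *level* of a state $i$ is $\ell_i=l$ if $t_{l-1}<g_i\le t_l$. We put $\ell_i=0$ if $g_i=0$, and $\ell_i=\infty$ if $g_i>t_H$. Let $G$ denote the condition that $2\le\ell_i\le H$ for all $i\in V$.

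Assume $G$, and fix $\beta\in(1,2]$. Relative to an index $j\in V$, call a state

- *low* if its level is at most $\ell_j-2$;
- *near* if its level differs from $\ell_j$ by at most one;
- *high* if its level is at least $\ell_j+2$.

For the walk started at $j$, let $M$ be the number of distinct near indices visited before the first low state. For high $j'$, define
$$\alpha(j)=\mathbf E_j\beta^M,\qquad \pi(j,j')=\mathbf P_j(j'\text{ is visited before the first low state}).$$

The first lemma is deterministic. It says that an index can be released late only if its walk meets many near indices, or reaches a high index that is also released late.

**Lemma 3.1** *Under $G$, every $j\in V$ satisfies*
$$\beta^{\kappa_j}\le52\,\alpha(j)\Big(1+\sum_{j'\text{ high}}3^{\ell_{j'}-\ell_j+2}\,\pi(j,j')\,\beta^{\kappa_{j'}}\Big).$$

*Proof* Let $r$ be the least integer with $\beta^r\ge26\alpha(j)$. Then $\beta^r\le52\alpha(j)$ and $\mathbf P_j(M>r)\le1/26$. We may assume that $q=\kappa_j-r$ is positive.

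Stop the walk at the first time $\tau$ at which it reaches a low state, a high index of $K_q$, or its $(r+1)$st distinct near index. Lemma 2.4 gives
$$g_j=z_j^{\kappa_j}\le\mathbf E_jg(X_\tau).$$

Put $w=w_{\ell_j-1}$. By (3.1), the quantity $g_i-g_j+w$ is at most $0$ for low $i$, at most $13w$ for near $i$, and at most $\frac12 3^{\ell_i-\ell_j+2}w$ for high $i$. Hence
$$w\le\mathbf E_j[g(X_\tau)-g_j+w]\le\frac w2+\frac w2\sum_{j'\in K_q,\ j'\text{ high}}3^{\ell_{j'}-\ell_j+2}\pi(j,j').$$
The last sum is therefore at least one. Each $j'$ in it has $\kappa_{j'}\ge q$, and $\beta^{\kappa_j}=\beta^r\beta^q$. The assertion follows. □

From now on, $\phi_1,\dots,\phi_n$ are independent random variables with densities, and $\Phi_i$ is the distribution function of $\phi_i$. Let $\mathcal G$ be the $\sigma$-field generated by $V$ and the values $\phi_i$ with $i\notin V$. Part (b) of the next lemma uses the leave-one-out argument familiar from isolation lemmas (see, *e.g.*, [13]).

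**Lemma 3.2**

(a) *The solution $y^*$ is $\mathcal G$-measurable. Given $\mathcal G$, the $\phi_i$ with $i\in V$ are independent, and each has its original law conditioned on $\phi_i<y_i^*$.*

(b) *For every $i$, $\mathbb E[\mathbf 1\{i\in V\}/\Phi_i(y_i^*)]\le1$. If the density of $\phi_i$ is at most $1/\sigma$, then $\mathbb P(0<g_i\le t)\le t/\sigma$.*

*Proof* For $S\subset N$, let $y^S$ solve (2.1) with $K=N\setminus S$. It depends only on $\phi_{N\setminus S}$. We have $V=S$ if and only if $F(y^S)\ge0$ and $\phi_i<y_i^S$ for all $i\in S$. In that case $y^*=y^S$. This proves (a).

For (b), let $\tilde y$ solve the mixed problem with $N_2=\{i\}$. It does not depend on $\phi_i$. By uniqueness, $i\in V$ if and only if $\phi_i<\tilde y_i$, and then $y^*=\tilde y$. Both claims follow by conditioning on the other components of $\phi$. □

Fix $R\ge1$. For $i\in V$, define

$$c_i(l)=\mathbb P(\ell_i\le l\mid\mathcal G),\qquad \epsilon_i=\sum_{l\ge1}\big(c_i(l)-Rc_i(l-1)\big)_+,\qquad m=\sum_{i\in V}\epsilon_i. \tag{3.2}$$

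Thus $m$ measures how far the distribution functions of the levels are from growing by at most a factor $R$ per level. The next lemma is the main estimate.

**Lemma 3.3** *There is a constant $C_R$, depending only on $R$, such that*
$$\mathbb E[T\mathbf 1_G\mid\mathcal G]\le C_R(H+m+\ln n).$$

*Proof* We condition on $\mathcal G$ throughout and assume that $V\ne\emptyset$. The levels $\ell_i$, $i\in V$, are then independent. Put
$$\beta^2=1+\frac1{2R^3},\qquad\lambda=\frac1{8R^3}.$$
It follows from (3.2) that

$$c_i(l+d)\le R^d\big(c_i(l)+\epsilon_i\big),\qquad l,d\ge0. \tag{3.3}$$

*Step 1: Reduction to fixed lists.* On $G$, repeated use of Lemma 3.1 gives

$$\sum_{j\in V}\beta^{\kappa_j}\le1404^H\sum_{p\ge0}\ \sum_{j_0,\dots,j_p}\ \prod_{s=0}^p\alpha(j_s)\prod_{s=0}^{p-1}\pi(j_s,j_{s+1}). \tag{3.4}$$

The inner sum is over sequences in $V$ whose levels $l_s=\ell_{j_s}$ satisfy $l_{s+1}\ge l_s+2$. There are at most $2^H$ possible sequences $(l_0,\dots,l_p)$. Fix one, and put $W_s=\{l_s-1,l_s,l_s+1\}$. No level lies in more than two of the sets $W_s$.

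From every $j\in V$ run two walks, all independent of each other and of $\phi$. Record the indices of $V$ in the order of their first visits. This gives two lists $\mathcal A_j$ and $\mathcal B_j$, both beginning with $j$. We use the first walk to represent $\alpha(j)$ and the second to represent $\pi(j,\cdot)$.

For $u_s\in\mathcal A_{j_s}$, let $U_s$ be the initial segment of that list ending with $u_s$. For $j_{s+1}\in\mathcal B_{j_s}$, let $U_s'$ be the initial segment of that list ending with $j_{s+1}$. Put $U_p'=\emptyset$, and define
$$f_i(l)=\prod_{s:\,i\in U_s\cup U_s'}\mathbf 1\{l\ge l_s-1\}\ \prod_{s:\,i\in U_s}\beta^{\mathbf 1\{l\in W_s\}}.$$

Take for $u_s$ the last near index that the first walk discovers before it reaches a low state. This shows that the contribution of $(l_0,\dots,l_p)$ to the sum in (3.4) is at most the average, over the lists, of
$$\Sigma=\sum_{j_0,u_0,\dots,j_p,u_p}\ \prod_{s=0}^p\mathbf 1\{\ell_{j_s}=l_s,\ \ell_{u_s}\in W_s\}\prod_{i\in V}f_i(\ell_i).$$
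We bound $\mathbb E\Sigma$ for arbitrary fixed lists.

*Step 2: One index.* Fix a term of $\Sigma$, and put
$$\gamma_i=\lambda\sum_{s:\,i\in U_s}\mathbb P(\ell_i\in W_s)+\lambda\sum_{s:\,i\in U_s'}R^{l_s-l_{s+1}}\,\mathbb P(\ell_i=l_{s+1}).$$
Then $\gamma_i\le3\lambda\le1/2$ and $f_i\le\beta^2$. We claim that

$$\mathbb Ef_i(\ell_i)\le\exp(\epsilon_i-\gamma_i). \tag{3.5}$$

This is clear if $i$ lies in none of the segments. Otherwise, let $b$ be the largest $s$ with $i\in U_s\cup U_s'$, and put $x=c_i(l_b-2)$.

The first sum in $\gamma_i$ is at most $2c_i(l_b+1)$. The terms with $s<b$ in the second sum add up to at most $c_i(l_b)$. The term with $s=b$, if present, is at most $R^{l_b-l_{b+1}}c_i(l_{b+1})$. By (3.3),
$$\gamma_i\le4\lambda R^3(x+\epsilon_i)=\tfrac12(x+\epsilon_i).$$

On the other hand, $f_i(l)=0$ for $l\le l_b-2$, and $f_i(l)\le1$ for $l>l_b+1$. Using (3.3) again,
$$\mathbb Ef_i(\ell_i)\le1-x+(\beta^2-1)c_i(l_b+1)\le1+\epsilon_i-\tfrac12(x+\epsilon_i).$$
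This proves (3.5).

*Step 3: Summation.* Call $u_s$ *new* if it differs from $j_s$ and, when $s\ge1$, from $u_{s-1}$. In a nonzero term, the indices $j_s$ and the new indices $u_s$ are all distinct, because of the levels prescribed for them. We discard the level conditions on those $u_s$ that are not new.

Each of the at most $2(p+1)$ indices with a remaining condition contributes at most $\beta^2$ times the probability of that condition. Also, $\beta^2\le3\exp(\epsilon_i-\gamma_i)$. Apply (3.5) to all other indices. By independence, the expectation of the term is at most
$$9^{p+1}\exp(m)\prod_{s=0}^p\Theta_s\prod_{s=0}^{p-1}\Theta_s',$$
where
$$\Theta_s=\chi_s\exp\Big(-\lambda\sum_{i\in U_s}\mathbb P(\ell_i\in W_s)\Big),$$
$$\Theta_s'=\mathbb P(\ell_{j_{s+1}}=l_{s+1})\exp\Big(-\lambda R^{l_s-l_{s+1}}\sum_{i\in U_s'}\mathbb P(\ell_i=l_{s+1})\Big).$$
Here $\chi_s=\mathbb P(\ell_{u_s}\in W_s)$ if $u_s$ is new, and $\chi_s=1$ otherwise.

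For nonnegative numbers $x_a$ and $\nu>0$, comparison with an integral gives
$$\sum_a x_a\exp\big(-\nu(x_1+\dots+x_a)\big)\le1/\nu.$$
Hence, whatever the earlier choices,
$$\sum_{u_s}\Theta_s\le2+1/\lambda,\qquad\sum_{j_{s+1}}\Theta_s'\le R^{l_{s+1}-l_s}/\lambda.$$

Sum in the order $u_p,j_p,\dots,u_0,j_0$. Since $p+1\le H$ and there are at most $n$ choices of $j_0$, we get $\mathbb E\Sigma\le nC_1^H\exp(m)$, with $C_1$ depending only on $R$. Now (2.3) and (3.4) give
$$\mathbb E\beta^{T\mathbf 1_G}\le1+\beta n(2808\,C_1)^H\exp(m).$$
Jensen's inequality completes the proof. □

In the rest of the paper, $L=\lceil\log_2n\rceil$, and $C,c$ denote positive absolute constants. Our first theorem places no condition on the shapes of the densities.

**Theorem 3.1** *Assume (A). Let $\phi_1,\dots,\phi_n$ be independent, with densities at most $1/\sigma$. Suppose that $\|y^*-\phi\|_\infty\le D$ almost surely, where $D>0$. Then*
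$$\mathbb ET\le C\big(\sqrt{nD/\sigma}+\ln n\big).$$

*Proof* Since $T\le n$, we may assume that $D\le n\sigma$. Put $\delta=\sqrt{D\sigma/n}\le\sigma$. Take the widths $3^{-2L}\delta,3^{-2L+1}\delta,\dots,3^{-1}\delta$, followed by $\lceil D/\delta\rceil$ copies of $\delta$. Then $t_H\ge D$ and $H\le\sqrt{nD/\sigma}+2L+1$. By Lemma 3.2(b), $G$ fails with probability at most $nt_1/\sigma\le1/n$.

Take $R=2$. By Lemma 3.2(a), each of the levels $1,\dots,H$ of an index $i\in V$ has conditional probability at most
$$\omega_i=\frac{\delta}{\sigma\Phi_i(y_i^*)}.$$
The $l$th term of $\epsilon_i$ is at most $c_i(l)-c_i(l-1)$, and it vanishes once $c_i(l-1)\ge\omega_i$. Hence $\epsilon_i\le2\omega_i$. Lemma 3.2(b) gives $\mathbb Em\le2n\delta/\sigma=2\sqrt{nD/\sigma}$. Now apply Lemma 3.3, and use $T\le n$ off $G$. □

For example, if $0\le\phi\le e$ and $\Psi(e)\ge0$, then $y^*\le e$, so the theorem applies with $D=1$.

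For a given noise distribution, much more can be said. Let $\xi$ have a log-concave density $\rho$ with median zero, and put $\bar\Phi(x)=\mathbb P(\xi>x)$. Define the upper quantiles and their spacings by
$$\bar\Phi(q_j)=2^{-j},\qquad\delta_j=q_{j+1}-q_j,\qquad j\ge1.$$
In particular, $q_1=0$.

**Lemma 3.4**

(a) *$\delta_{j+1}\le\delta_j\le3\delta_{j+1}$.*

(b) *If $x\le x'$ and $\bar\Phi(x')>0$, then $\rho(x)\le\rho(x')\bar\Phi(x)/\bar\Phi(x')$.*

(c) *If $x\le q_j$ and $a\ge0$, then $\bar\Phi(x-a\delta_j)\le2^a\bar\Phi(x)$.*

(d) *$\rho\le1/\delta_1$, and $\mathbb P(\xi<-3a\delta_1)\le\exp(-a)$ for $a\ge0$.*

*Proof* The function $\psi(p)=\rho(\bar\Phi^{-1}(p))$ is positive and concave on $(0,1)$ [19]. Hence $\psi(p)/p$ is nonincreasing and $\psi(p)/(1-p)$ is nondecreasing.

It follows that $\psi(p)\le2\psi(p/2)\le3\psi(p)$ for $p\le1/2$. Since $\delta_j=\int_{2^{-j-1}}^{2^{-j}}dp/\psi(p)$, this proves (a).

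The ratio $\rho/\bar\Phi$ is nondecreasing, which is (b). Equivalently, $\ln\bar\Phi$ is concave. Its secant slope on $[q_j,q_{j+1}]$ is $-(\ln2)/\delta_j$, which gives (c).

The same two monotonicity properties give $\rho\le2\rho(0)$ and $1/6\le\delta_1\rho(0)\le1/2$. They also give $\rho(x)\ge2\rho(0)(1-\bar\Phi(x))$ for $x\le0$. These imply (d). □

For $D\ge0$, define

$$\mu=\min_{1\le J\le L}\Big(\frac n{2^J}+\frac D{\delta_J}\Big),\qquad\Lambda=\min\{n,\mu\}+\ln n. \tag{3.6}$$

**Theorem 3.2** *Assume (A). Let $\bar\phi$ be any obstacle whose solution $\bar y$ satisfies $\|\bar y-\bar\phi\|_\infty\le D$. Let $\phi_i=\bar\phi_i+\xi_i$, where the $\xi_i$ are i.i.d. with a log-concave density of median zero. Then $\mathbb ET\le C\Lambda$.*

*Proof* Fix $J\le L$, and put $\delta=\delta_J$ and $n_0=\lceil D/\delta\rceil+2L$. Take the following widths, in this order:

1. $3^{-2L}\delta,3^{-2L+1}\delta,\dots,3^{-1}\delta$;
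2. $n_0$ copies of $\delta$;
3. $\delta_{J-1},\dots,\delta_1$;
4. $6L$ copies of $\delta_1$.

They satisfy (3.1) by Lemma 3.4(a), and $H\le D/\delta+11L$.

Put $v_i=y_i^*-\bar\phi_i$ and $v^*=q_J+n_0\delta$. Let $E$ be the event that $v_i\le v^*$ for all $i$. It belongs to $\mathcal G$. With probability at least $1-1/n$, we have $\max_i\xi_i\le q_{2L}\le q_J+2L\delta$. Thus (2.2) gives $\mathbb P(E)\ge1-1/n$.

Next, $g_i=v_i-\xi_i$ and $t_H\ge v^*+6L\delta_1$. On $E$, a gap can therefore exceed $t_H$ only if $\xi_i<-6L\delta_1$. By Lemmas 3.4(d) and 3.2(b), this event and the event $\ell_i=1$ each have probability at most $n^{-2}$. Hence $\mathbb P(E\cap G)\ge1-3/n$.

It remains to estimate $m$ on $E$. Fix $i\in V$ and put $x_l=v_i-t_l$. Level $l$ corresponds to $\xi_i\in[x_l,x_{l-1})$. Let $p(l)$ be its conditional probability, and let $l^*=2L+n_0$ be the last level of the second group. For $2\le l\le H$ there are three cases.

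- If $l-2\ge l^*$, there is a $j$ with $w_{l-2}=\delta_j$ and $x_{l-2}\le q_j$. Moreover, $x_{l-2}-x_l\le12\delta_j$.
- If $l-2<l^*$ and $x_{l-2}\le q_J$, then $x_{l-2}-x_l\le4\delta_J$.
- If $l-2<l^*$ and $x_{l-2}>q_J$, then $x_l>q_J-4\delta$.

In the first two cases, Lemma 3.4(c) gives $\bar\Phi(x_l)\le2^{12}\bar\Phi(x_{l-2})$. Lemma 3.4(b) and (3.1) then give $p(l)\le3\cdot2^{12}p(l-1)$. So the $l$th term of $\epsilon_i$ vanishes if we take $R=1+3\cdot2^{12}$.

Each remaining term is at most $p(l)$. Consequently, on $E$,
$$\epsilon_i\le\mathbb P(\ell_i=1\mid\mathcal G)+\mathbb P(\xi_i>q_J-4\delta\mid\mathcal G).$$
Taking expectations and using Lemma 3.4(c), we obtain $\mathbb E[m\mathbf 1_E]\le1+16n2^{-J}$. Lemma 3.3 and $T\le n$ now give
$$\mathbb ET\le C\big(n2^{-J}+D/\delta_J+\ln n\big).$$
Minimize over $J$, and use $T\le n$ once more. □

Table 1 evaluates (3.6) for three distributions. The orders follow by balancing the two terms in $\mu$.

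**Table 1** The order of $\Lambda$ for $x=D/\sigma\in(0,n]$

| Noise | Order of $\delta_j$ | Order of $\Lambda$ |
|---|---|---|
| Laplace, scale $\sigma$ | $\sigma$ | $x+\ln n$ |
| Gaussian, variance $\sigma^2$ | $\sigma/\sqrt j$ | $x\sqrt{\ln(2+n/x)}+\ln n$ |
| Uniform on $[-\sigma,\sigma]$ | $\sigma2^{-j}$ | $\sqrt{nx}+\ln n$ |

**Remark 3.1** Consider the five-point scheme on a square, with mesh size $h$, Dirichlet data and a continuous nondecreasing source term. Suppose that the discrete obstacles and solutions are bounded uniformly in $h$. Independent Gaussian errors of standard deviation $\sigma$ in the nodal values of the obstacle then give
$$\mathbb ET=O\big(\sigma^{-1}\sqrt{\ln(1/h)}+\ln(1/h)\big).$$
For smooth obstacles, counts of order $1/h$ are reported in [10]. By (2.2), the errors move the solution by at most $\|\xi\|_\infty$.

## 4 Some extensions

The row sum condition in (A) only fixes the units in which noise is measured. Every nonsingular $M$-matrix has a vector $d>0$ with $Ad\ge0$. The substitution $y_i=d_iy_i'$ produces a problem satisfying (A) and does not change the sets $K_k$. Theorems 3.1 and 3.2 therefore hold for every nonsingular $M$-matrix, with their hypotheses imposed on the scaled variables. The upper obstacle problem of [1] reduces to (1.1) by a change of sign.

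For mixed problems, only the constrained indices count.

**Theorem 4.1** *Assume (A), and consider the mixed problem with $|N_1|\ge2$. For Algorithm 2.1 started from $K_0=N_1$, Theorems 3.1 and 3.2 hold with $n$ replaced by $|N_1|$ and all maximum norms taken over $N_1$.*

*Proof* For $i\in N_2$ we have $F_i(y^k)=F_i(y^*)=0$. Hence $z_i^k\le(Qz^k)_i$, as in Lemma 2.3.

Let $\tilde Q$ be the transition matrix of the walk observed only at its visits to $N_1\cup\{\partial\}$. Optional stopping gives $(Qz^k)_i\le(\tilde Qz^k)_i$ for $i\in N_1$. Thus Lemma 2.3 holds on $N_1$ with $\tilde Q$ in place of $Q$.

Lemmas 2.4, 3.1 and 3.3 use nothing else about the walk, except that it is eventually absorbed and does not depend on $\phi$. With $V=\{i\in N_1:y_i^*>\phi_i\}$, the proofs of (2.2), (2.3) and Lemma 3.2 carry over. □

## 5 Lower bounds

Two test problems show that the preceding bounds are sharp, and that the almost linear form matters.

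**Problem 1** Let $F_i(y)=y_i-y_{i-1}$, with $y_0=0$. This satisfies (A) with $\Psi=0$. Its solution is $y_i^*=\max\{0,\phi_1,\dots,\phi_i\}$.

**Lemma 5.1** *In Problem 1, let $i_1<\dots<i_r$. Suppose that $\phi_{i_s}>\phi_i$ whenever $i_1\le i<i_s$, and that $\phi_{i_r}<y_{i_r}^*$. Then $T\ge r$.*

*Proof* Suppose that $i_{s-1},i_s\in K_k$. Then $y_{i_s-1}^k=\phi_i$ for some $i$ with $i_{s-1}\le i<i_s$. Hence $F_{i_s}(y^k)>0$ and $i_s\in K_{k+1}$. By induction, $i_{k+1},\dots,i_r\in K_k$. In particular $i_r\in K_{r-1}$, so $y^{r-1}\ne y^*$. □

For $\phi_1<\dots<\phi_n<0$, this gives $T=n$.

**Theorem 5.1** *Let $n\ge2$ and $D\ge0$, and let a log-concave density of median zero be given. There is a problem satisfying the hypotheses of Theorem 3.2, with $\Psi=0$ and $A$ symmetric and tridiagonal, for which $\mathbb ET\ge c\Lambda$.*

*Proof* We first give two obstacles for Problem 1.

Take $\bar\phi=0$, so that $\bar y=0$. Apply Lemma 5.1 to the left-to-right maxima of the part of $\phi$ that follows its largest component. That component has a uniformly distributed position, so
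$$\mathbb ET\ge\frac1n\sum_{a=0}^{n-1}\sum_{b=1}^a\frac1b=\sum_{b=2}^n\frac1b\ge\frac13\ln n.$$

For the second obstacle we may assume that $\mu>2$. Then there is a least $J\le L$ with $D/\delta_J\ge n2^{-J}$. Either $J=1$, or (3.6) at $J-1$ gives $\mu\le4n2^{-J}$. Put $\Delta=2\delta_J$. In both cases
$$r=\big\lfloor\min\{n2^{-J},D/\Delta\}\big\rfloor-1\ge\tfrac18\min\{n,\mu\}-2.$$
If $r<1$, the first obstacle suffices.

Otherwise, form consecutive blocks $B_0,\dots,B_r$ of $2^J$ indices each. Put $\bar\phi=s\Delta$ on $B_s$ for $1\le s\le r$, and $\bar\phi=(r+1)\Delta$ elsewhere. Then $\|\bar y-\bar\phi\|_\infty\le D$.

The variables $Z_s=\max_{i\in B_s}\xi_i$ are independent. Lemma 3.4(a) gives $q_J+a\Delta\ge q_{J+2a}$, so
$$\mathbb P(Z_s>q_J)\ge1-\exp(-1)>0.63,\qquad\mathbb P(Z_s>q_J+a\Delta)\le4^{-a}\quad(a=1,2,\dots).$$
For $1\le s\le r$, consider the event
$$Z_0>q_J,\qquad q_J<Z_s\le q_J+\Delta,\qquad Z_{s-a}\le q_J+a\Delta\quad(1\le a<s).$$
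Its probability is at least $0.63\cdot0.38\cdot\frac23>\frac17$. On this event, the largest component of $\phi$ in $B_s$ exceeds all earlier components in $B_1\cup\dots\cup B_s$, and is below the largest component in $B_0$. Lemma 5.1 gives $\mathbb ET\ge r/7$. One of the two obstacles therefore has $\mathbb ET\ge c\Lambda$.

To obtain a symmetric matrix, add $\varepsilon(y_i-y_{i+1})$ to $F_i$ for $i<n$, and then multiply each row $i$ by $\varepsilon^i$. The new matrix is symmetric, tridiagonal and satisfies (A). Row scaling does not affect the algorithm. The unperturbed solution is still at most $(\max_i\bar\phi_i)e$, so the bound $D$ remains valid.

For $\varepsilon=0$ and unscaled rows, almost surely $F_i(y^k)\ne0$ for all $k$ and all $i\in K_k$. The run is therefore unchanged for sufficiently small $\varepsilon>0$. By bounded convergence, $\mathbb ET$ converges to its value for Problem 1 as $\varepsilon\to0$. □

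**Remark 5.1** Let $2\sigma\le D\le n\sigma$. Apply Theorem 5.1 with $D/2$ in place of $D$ and noise uniform on $[-\sigma/2,\sigma/2]$. By (2.2), the gaps are at most $D/2+\sigma\le D$. By Table 1, $\mathbb ET\ge c\sqrt{nD/\sigma}$. So Theorem 3.1 is also sharp in this range.

The bound $T\le n$ extends to surjective $M$-functions, that is, surjective mappings that are off-diagonally antitone and inverse isotone [3]. Theorem 3.2 does not.

**Problem 2** Let $n=b^2$ with $b\ge4$, and divide $N$ into blocks $B_1,\dots,B_b$ of size $b$. Put
$$F_i(y)=y_i\quad(i\in B_1),\qquad F_i(y)=y_i-\min_{j\in B_{s-1}}y_j\quad(i\in B_s,\ s\ge2).$$
This is a continuous, surjective $M$-function, and $F(y+ae)\ge F(y)$ for $a\ge0$. Lemma 2.1 holds by induction over the blocks, and hence so does Lemma 2.2. For $\bar\phi=0$ the solution is $\bar y=0$. Thus $D=0$, and $\Lambda$ is of order $\ln n$.

**Theorem 5.2** *In Problem 2, let the $\phi_i$ be i.i.d. with a continuous distribution function $\Phi$ satisfying $\Phi(0)=1/2$. Then $T\ge\lfloor\sqrt n/4\rfloor$ with probability at least $1/2$.*

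*Proof* Let $\zeta_s^k=\min_{i\in B_s}y_i^k$. Let $\nu_s(x)$ be the smallest $\phi_i>x$ with $i\in B_s$, or $+\infty$ if there is none.

Let $s\ge2$ and $k\ge1$. Since the iterates are nondecreasing, every $i\in B_s$ with $\phi_i>\zeta_{s-1}^{k-1}$ belongs to $K_k$. Hence $\zeta_s^k\le\nu_s(\zeta_{s-1}^{k-1})$. Also $\zeta_s^0=\nu_s(-\infty)$, and each $\nu_s$ is nondecreasing. For $k<b$ this gives
$$\zeta_b^k\le\nu_b\circ\nu_{b-1}\circ\dots\circ\nu_{b-k}(-\infty).$$

For fixed $x$ and $t\in[0,1]$, we have $\mathbb P\big(\Phi(\nu_s(x))-\Phi(x)>t\big)\le(1-t)^b$. The blocks are independent, so $\mathbb E\Phi(\zeta_b^k)\le(k+1)/(b+1)$.

Take $k=\lfloor b/4\rfloor-1$. By Markov's inequality, $\zeta_b^k<0$ with probability at least $1/2$. Since $y^*\ge0$, this forces $T>k$. □

## 6 Final remark

Under (A), the worst expected number of reduced systems for a randomly perturbed obstacle is now known up to constants, for every i.i.d. log-concave noise of median zero. It is also known for the class of independent bounded densities when $2\sigma\le D\le n\sigma$. In both cases a linear tridiagonal problem attains it. The nonlinearity causes no loss because it has a favorable sign in Lemma 2.3, which leaves one random walk that is independent of the noise.

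The results count outer iterations with exactly solved reduced systems, and the constants have not been optimized. They do not cover a random load with a fixed obstacle, as in Problem 2 of [1], where the gaps need not be conditionally independent. Sharpness refers to the worst matrix. For a particular family, such as the five-point matrices, the dependence on $\sigma$ may be better.
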